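\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\hat{\xi}}

\begin{document}

\title{Pricing the Layers of the Strategic LQG System:\\ Midpoint Settlement for Optimal Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the layered Vickrey-Clarke-Groves (VCG) mechanism of Ma and Kumar, Linear-Quadratic-Gaussian (LQG) agents bid their disturbances, and each round of bids adds one layer to the dispatch of all remaining periods. A layer is a set of forward trades. We ask whether it can be settled as in an ordinary market, at one price per delivery date for all buyers and sellers.

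We show that it can, if the system parameters are known and the disturbances are independent with mean zero and finite variance. The price is the midpoint of the competitive forward prices before and after the bids. Payments sum to zero in every round, the expected payoff of a truthful agent does not depend on what the others do, no coalition gains by lying, and every Nash equilibrium gives the optimal dispatch. Truth-telling is not dominant. However, for scalar agents with nonzero poles in $[-1,1]$, nonzero input gains and state costs, and positive noise densities, it is the \emph{only} Nash equilibrium among randomized history-dependent strategies of at most linear growth, apart from a last bid that has no effect.

We also prove converses for the midpoint, for the layers, and for quadratic utilities, all for prices that must work under every noise law. If instead the noise is a Gaussian supply shock of known variance, a price obtained from Stein's equation gives the same guarantee to identical agents with smooth concave utilities.
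\end{abstract}

\section{Introduction}
An Independent System Operator (ISO) that coordinates generators and loads has to learn their states from their bids. Electricity markets settle the resulting trades at a uniform price. This treats all participants alike and balances the budget, but an agent that anticipates its effect on the competitive price will distort its bid. VCG payments remove the distortion. In exchange they charge different agents different amounts per unit, and they usually require a subsidy.

Ma and Kumar \cite{mk18} extend VCG payments to LQG agents by splitting the optimal control into layers. The layer chosen at time $s$ responds to the disturbances bid at time $s$, and it adjusts the allocation at every date $t\ge s$. Each layer is balanced, so it can be read as one session of a forward market. This suggests a question. Is there a single price for each date of each layer at which price anticipators will tell the truth?

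There is, and it is simple. Let $\lambda^{s}(t)$ be the multiplier of the balance constraint for date $t$ in the plan made at time $s$. The ISO should trade layer $s$ at
\begin{equation}\label{mid}
\pi^{s}(t)=\tfrac12\big(\lambda^{s-1}(t)+\lambda^{s}(t)\big).
\end{equation}
As in \cite{mk18}, we assume known system parameters and independent zero-mean disturbances. The rule is then exactly efficient and exactly budget balanced, for two or more agents of any relative sizes. It guarantees each truthful agent a fixed expected payoff, and it is immune to collusion (Theorem \ref{main}). The ISO does not need the variances of the noise.

Efficiency alone does not determine the bids, because all agents can lie together in a way that moves the price and leaves the dispatch unchanged. Such lies can be equilibria of the layered VCG mechanism. We prove that under \eqref{mid} they are not, provided the agents are nondegenerate and stable or marginally stable, and the noise has positive densities. Truth-telling is then the unique Nash equilibrium (Theorem \ref{unique}). What we give up is dominance, which no uniform price can combine with efficiency even in one period.

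Section \ref{rw} reviews earlier work. Section \ref{static} explains the rule in one period, and Section \ref{dyn} treats the dynamic stochastic system. Section \ref{uq} proves uniqueness. Section \ref{nec} shows in what sense the midpoint and the layers are necessary. Section \ref{nq} considers utilities that are not quadratic, and Section \ref{conc} concludes.

\section{Related Works}\label{rw}
In the journal version of \cite{mk18}, Ma and Kumar \cite{mk21} scale the VCG payments. They avoid a deficit and obtain individual rationality under a market power balance condition, and their payments approach competitive ones as the number of agents grows. Singh et al.\ \cite{skx} coordinate price-taking LQG agents through forward prices that are recomputed in every period. Zhao et al.\ \cite{zzl} settle successive revisions of a schedule at the revised competitive prices. Li and Zhang \cite{lz} obtain approximate incentive compatibility with uniform prices in large populations of dynamic agents.

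For traders with quadratic costs, Vayanos \cite{vay} and Du and Zhu \cite{dz} show that price impact makes sequential uniform-price auctions inefficient. Chen and Duffie \cite{cd} counteract this by splitting trade among exchanges, and Antill and Duffie \cite{ad} reallocate efficiently with quadratic transfers. The average of the prices before and after a trade is familiar as the unit cost of a block order in a linear order book \cite{ow}.

Athey and Segal \cite{as} construct an efficient budget balanced mechanism for general dynamic systems with a known prior. The work closest to ours is the guaranteed utility mechanism of Cs\'oka \cite{cs} and Cs\'oka et al.\ \cite{clrt}. It guarantees each truthful agent an expected payoff, and the guarantees add up to the optimal welfare. That notion, and the argument that derives collusion-proofness and efficiency of all equilibria from it, are theirs. Up to constants, our payments in the quadratic case are those of the symmetrized version of their mechanism. A midpoint of consecutive reports appears in a bilinear example in \cite[Sec.~4]{cs}. Cs\'oka and Viczi\'an \cite{cv} show that the symmetrized version minimizes payoff variance, and prior-free variants are studied in \cite{cs25}.

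These mechanisms use a separate transfer for each agent, and their guarantee determines equilibrium payoffs but not equilibrium bids. We are not aware of earlier work that obtains the guarantee from one anonymous price for the commodity itself, or that proves uniqueness of the equilibrium bids under such a price.

\section{The Static Midpoint Price}\label{static}
Let agent $i$ have utility $\theta_iu_i-u_i^2/(2c_i)$, where $c_i>0$ is known and the $\theta_i$ are independent with mean zero and finite variance. Put $C=\sum_jc_j$. Given bids $\hat\theta_i$, the optimal allocation subject to $\sum_iu_i=0$ is
\[
u_i=c_i(\hat\theta_i-\lambda),\qquad \lambda=\sum_jc_j\hat\theta_j/C .
\]
The competitive price is $0$ before the bids and $\lambda$ after them. At the price $\lambda/2$, the net utility of agent $i$ is
\[
u_i\big(\theta_i-\tfrac12(\hat\theta_i-\lambda)-\tfrac12\lambda\big)=u_i\big(\theta_i-\tfrac12\hat\theta_i\big).
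\]
Let $m_i=c_i(1-c_i/C)$. If the others are truthful, agent $i$ expects $m_i\hat\theta_i(\theta_i-\hat\theta_i/2)$, which is largest at $\hat\theta_i=\theta_i$. If agent $i$ is truthful, it expects $\E[\theta_iu_i]/2=m_i\E\theta_i^2/2$ however the others bid.

An agent that expects biased bids from the others may prefer to lie, and no uniform price can prevent this. On a convex domain, only Groves payments make the efficient allocation truthful in dominant strategies \cite{hol}. Here they have the form
\[
\lambda u_i-\frac{u_i^2}{2(C-c_i)}+h_i(\hat\theta_{-i}).
\]
Agent $i$ can always bid so that $u_i=0$. At a uniform price it then pays nothing, so $h_i=0$. But now buyers pay less than $\lambda$ per unit and sellers receive more.

\section{The Dynamic Stochastic Midpoint Price}\label{dyn}
There are $N\ge2$ agents and $T\ge2$ periods. Agent $i$ has the state equation
\[
x_i(t+1)=a_ix_i(t)+b_iu_i(t)+w_i(t)
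\]
and the utility $-\frac12\sum_{t=0}^{T-1}[q_ix_i^2(t)+r_iu_i^2(t)]$, with $q_i\ge0$ and $r_i>0$. This is the model of \cite{mk18}, with the weights written as costs. The ISO knows $a_i,b_i,q_i,r_i$ and must ensure $\sum_iu_i(t)=0$ for all $t$.

Let $\xi_i(0)=x_i(0)$ and $\xi_i(s)=w_i(s-1)$, so that agent $i$ learns $\xi_i(s)$ at time $s$. By a \emph{noise law} we mean any law under which all the $\xi_i(s)$ are independent with mean zero and finite variance. A variance may be zero.

At each time $s$ the agents simultaneously submit bids $\hx_i(s)$. A \emph{strategy} gives $\hx_i(s)$ as a Borel function of $\xi_i(0),\dots,\xi_i(s)$, all earlier bids, and an independent private Gaussian seed. We require at most linear growth, so that all bids are square integrable. The members of a coalition may pool their information.

Write $u_i\in\R^T$ for the allocation of agent $i$. Then $x_i=L_iu_i+\sum_s\xi_i(s)h_i^s$, where
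\[
(L_iu)(t)=\sum_{\tau<t}a_i^{t-1-\tau}b_iu(\tau),\qquad h_i^s(t)=\begin{cases}a_i^{t-s},&t\ge s,\\0,&t<s.\end{cases}
\]
Put $g_i^s=-q_iL_i^\top h_i^s$ and $H_i=r_iI+q_iL_i^\top L_i$. The \emph{gain} of agent $i$, meaning its utility minus its utility at $u_i=0$, is
\begin{equation}\label{gain}
\sum_{s=0}^{T-1}\xi_i(s)\ip{g_i^s}{u_i}-\tfrac12\ip{u_i}{H_iu_i}.
\end{equation}
Its \emph{payoff} $J_i$ is the expectation of its gain minus its payments. The entry $g_i^s(t)$ involves $h_i^s$ only at dates after $t$. Hence
\begin{equation}\label{shift}
g_i^\tau(t)=a_i^{s-\tau}g_i^s(t)\quad(\tau\le s\le t),\qquad g_i^s(T-1)=0 .
\end{equation}

After the bids at time $s$, the ISO values the allocation of agent $i$ by
\[
v_i^s(u)=\sum_{\tau\le s}\hx_i(\tau)\ip{g_i^\tau}{u}-\tfrac12\ip{u}{H_iu}.
\]
Let $\mathcal U^s$ be the space of balanced allocations that vanish before date $s$. Starting from $u^{-1}=0$, the ISO chooses the layer $U^s\in\mathcal U^s$ for which the plan $u^s=u^{s-1}+U^s$ maximizes $\sum_iv_i^s(u_i^s)$. These are the layers of \cite{mk18}, and the dispatch is $u=u^{T-1}$. At the optimum the marginal values agree, which defines the forward prices:
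\begin{equation}\label{foc}
\nabla v_i^s(u_i^s)(t)=\lambda^s(t)\quad\text{for all $i$ and all }t\ge s .
\end{equation}
This also holds for $s=-1$, with $\lambda^{-1}=0$.

By \eqref{foc} at time $s-1$, we have $\sum_i\ip{\nabla v_i^{s-1}(u_i^{s-1})}{U_i}=0$ for $U\in\mathcal U^s$. So the layer solves
\begin{equation}\label{layer}
\max_{U\in\mathcal U^s}\ \sum_i\Big[z_i\ip{g_i^s}{U_i}-\tfrac12\ip{U_i}{H_iU_i}\Big]
\end{equation}
with $z=\hx(s)$. The maximizer $U^s[z]$ is unique and linear in $z$. The maximum is $\frac12z^\top M^sz$ for a symmetric matrix $M^s\succeq0$, and $M^{T-1}=0$ by \eqref{shift}. Differentiating the maximum in $z_i$ gives
\begin{equation}\label{env}
\ip{g_i^s}{U_i^s[z]}=(M^sz)_i .
\end{equation}

\begin{defn}
Under \emph{midpoint settlement}, agent $i$ pays $p_i(s)=\sum_{t\ge s}\pi^s(t)U_i^s(t)$ at time $s$, where $\pi^s$ is given by \eqref{mid}.
\end{defn}

\begin{lemma}\label{trap}
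For all bids and all $i$ and $s$,
\[
v_i^s(u_i^s)-v_i^{s-1}(u_i^{s-1})-p_i(s)=\hx_i(s)\Big[\ip{g_i^s}{u_i^{s-1}}+\tfrac12\big(M^s\hx(s)\big)_i\Big].
\]
\end{lemma}
\begin{proof}
First, $v_i^s(u_i^{s-1})-v_i^{s-1}(u_i^{s-1})=\hx_i(s)\ip{g_i^s}{u_i^{s-1}}$. Second, the trapezoid rule is exact for an affine gradient, so
\[
v_i^s(u_i^s)-v_i^s(u_i^{s-1})=\tfrac12\ip{\nabla v_i^s(u_i^s)+\nabla v_i^{s-1}(u_i^{s-1})+\hx_i(s)g_i^s}{U_i^s}.
\]
By \eqref{foc} and \eqref{env}, the right side is $p_i(s)+\frac12\hx_i(s)(M^s\hx(s))_i$.
\end{proof}

The point of the lemma is that the bids of the others enter only after multiplication by the bid of agent $i$. Define
\[
\gamma_i=\tfrac12\sum_sM^s_{ii}\,\E\xi_i^2(s)\ \ge0,\qquad \Gamma=\sum_i\gamma_i .
\]

\begin{theorem}\label{main}
For every noise law, midpoint settlement has the following properties.
\begin{enumerate}
\item[(i)] The payments sum to zero at every time, for all bids.
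\item[(ii)] A truthful agent $i$ has $J_i=\gamma_i$, whatever strategies the others use, even if they collude.
\item[(iii)] Truth-telling gives the optimal causal dispatch. No coalition $S$ can obtain more than $\sum_{i\in S}\gamma_i$ against truthful outsiders, so truth-telling is a Nash equilibrium. Every Nash equilibrium has $J_i=\gamma_i$ for all $i$ and gives the optimal dispatch almost surely.
\item[(iv)] No group $S$ can obtain more than $\sum_{i\in S}\gamma_i$ by forming its own market. Under truth-telling, no agent that has just seen $\xi_i(s)$ prefers to keep its contracts $u_i^{s-1}$ and stop trading.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Each layer is balanced at each date, and all agents face the same price.

(ii) For a truthful agent the gain \eqref{gain} is $v_i^{T-1}(u_i)$. Summing Lemma \ref{trap} over $s$ gives
\[
J_i=\sum_s\E\Big\{\xi_i(s)\Big[\ip{g_i^s}{u_i^{s-1}}+\tfrac12\sum_{j\ne i}M^s_{ij}\hx_j(s)\Big]\Big\}+\gamma_i .
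\]
The bracket is independent of $\xi_i(s)$, which has mean zero.

(iii) Let $\mathcal F_t$ be generated by the seeds and $\xi(0),\dots,\xi(t)$. Let $u$ be the truthful dispatch. By (i) and (ii), its expected total gain is $\Gamma$. The gradient $G_i$ of \eqref{gain} at $u_i$ is linear in $\xi$, and setting the disturbances after time $t$ to zero turns it into $\nabla v_i^t(u_i^t)$. Hence $\E[G_i(t)\mid\mathcal F_t]=\lambda^t(t)$ for every $i$. For any balanced, adapted, square integrable dispatch $u'$, it follows that $\E\sum_i\ip{G_i}{u_i'-u_i}=0$. The expected total gain of $u'$ is therefore
\begin{equation}\label{loss}
\Gamma-\tfrac12\E\sum_i\ip{u_i'-u_i}{H_i(u_i'-u_i)} .
\end{equation}
So $u$ is optimal, and by (i), $\sum_iJ_i\le\Gamma$ for all strategies. Truthful outsiders receive their $\gamma_i$, which leaves at most $\sum_{i\in S}\gamma_i$ for $S$. In a Nash equilibrium $J_i\ge\gamma_i$ by (ii). All these inequalities must then be equalities, and \eqref{loss} gives $u'=u$ almost surely.

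(iv) The number $M^s_{ii}/2$ is the value of \eqref{layer} when $z$ is the $i$-th unit vector. Removing the agents outside $S$ shrinks the feasible set, so it cannot raise $\gamma_i$. The first claim follows from (iii) applied to $S$, and it is trivial if $|S|=1$. By Lemma \ref{trap}, the advantage of continuing over stopping at time $s$ is
\[
\sum_{\tau\ge s}\xi_i(\tau)\Big[\ip{g_i^\tau}{u_i^{\tau-1}-u_i^{s-1}}+\tfrac12\big(M^\tau\xi(\tau)\big)_i\Big].
\]
Given the agent's information, its mean is $\frac12M^s_{ii}\xi_i^2(s)+\frac12\sum_{\tau>s}M^\tau_{ii}\E\xi_i^2(\tau)\ge0$.
\end{proof}

The proof uses only the form \eqref{gain} with $H_i\succ0$. It therefore also covers time-varying parameters and vector states, with $\xi_i(s)$ a vector and $M^s_{ij}$ a block. The initial price $\lambda^{-1}=0$ is a normalization. If the gains contain known linear terms, take $u^{-1}$ and $\lambda^{-1}$ to be the optimal day-ahead schedule and its prices, and measure payoffs from that schedule.

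\section{Uniqueness of the Equilibrium}\label{uq}
The bids at time $T-1$ affect neither the dispatch nor the payments, since $U^{T-1}=0$. We now show that all other equilibrium bids are determined.

\begin{theorem}\label{unique}
Suppose that $0<|a_i|\le1$, $b_i\ne0$ and $q_i>0$ for all $i$, and that each $\xi_i(s)$ has an everywhere positive density. Then in every Nash equilibrium of midpoint settlement, $\hx_i(s)=\xi_i(s)$ almost surely for all $i$ and all $s\le T-2$.
\end{theorem}

The layered VCG mechanism does not have this property. Take identical agents with pole $a$. Let each add a constant $c$ to its bid at time $0$ and subtract $ac$ from its bid at time $1$. By symmetry and balance, a common shift changes no layer, so the dispatch is optimal. The states implied by the bids are correct from time $1$ on. Against these strategies, an agent's net utility under the payments of \cite{mk18} is thus the true social welfare plus terms that it cannot affect. Joining the lie is a best response for every $c$.

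For the proof we measure lies by the error in the implied state. Let $A=\mathrm{diag}(a_i)$, $e(-1)=0$, and
\[
d(s)=\hx(s)-\xi(s),\qquad e(s)=Ae(s-1)+d(s),\qquad \bar e(s)=\tfrac12\big(e(s)+Ae(s-1)\big).
\]

\begin{lemma}\label{pay}
For every profile of individual strategies,
\begin{equation}\label{J}
J_i=\gamma_i-\E\sum_{s=0}^{T-2}\bar e_i(s)\big(M^sd(s)\big)_i .
\end{equation}
\end{lemma}
\begin{proof}
The gain is $v_i^{T-1}(u_i)-\sum_\tau d_i(\tau)\ip{g_i^\tau}{u_i}$. Write $u_i=u_i^{\tau-1}+\sum_{s\ge\tau}U_i^s$. By \eqref{shift} and \eqref{env},
\[
\sum_\tau d_i(\tau)\ip{g_i^\tau}{u_i}=\sum_s\Big[d_i(s)\ip{g_i^s}{u_i^{s-1}}+e_i(s)\big(M^s\hx(s)\big)_i\Big].
\]
Also $\frac12\hx_i(s)-e_i(s)=\frac12\xi_i(s)-\bar e_i(s)$. Lemma \ref{trap} now gives
\[
J_i=\E\sum_s\Big[\xi_i(s)\ip{g_i^s}{u_i^{s-1}}+\big(\tfrac12\xi_i(s)-\bar e_i(s)\big)\big(M^s(\xi(s)+d(s))\big)_i\Big].
\]
The first term has mean zero. Next, $\xi(s)$ is independent of $e(s-1)$, and $\xi_j(s)$ is independent of $d_l(s)$ for $l\ne j$. Since $\bar e_i(s)=a_ie_i(s-1)+\frac12d_i(s)$, both $\frac12\xi_i(s)(M^sd(s))_i$ and $\bar e_i(s)(M^s\xi(s))_i$ have mean $\frac12M^s_{ii}\E[\xi_i(s)d_i(s)]$, and they cancel. The remaining terms give \eqref{J}, because $M^{T-1}=0$.
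\end{proof}

The next lemma identifies the lies that cost no welfare.

\begin{lemma}\label{ker}
Under the assumptions of Theorem \ref{unique}, for $s\le T-2$ the matrix $D^s=M^s-AM^{s+1}A$ is positive semidefinite. Its kernel is spanned by a vector $k^s$ with no zero entry. In particular, $D^s_{ii}>0$ for all $i$.
\end{lemma}
\begin{proof}
By \eqref{shift}, restricting \eqref{layer} to $\mathcal U^{s+1}$ gives the layer problem at time $s+1$ with data $Az$. So $D^s\succeq0$, and $D^sz=0$ exactly when $U=U^s[z]$ vanishes at date $s$. By balance this imposes at most $N-1$ linear conditions on $z$, so the kernel is not trivial. It remains to show that a nonzero $z$ in the kernel has no zero entry, since this also forces the dimension to be one.

Let $x_i$ be the noiseless trajectory from $x_i(s)=z_i$ under $U_i$. For $s\le t\le T-1$ put
\[
y_i(t)=q_ib_i\sum_{\tau=t+1}^{T-1}a_i^{\tau-1-t}x_i(\tau).
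\]
The derivative of the objective \eqref{layer} in $U_i(t)$ is $-r_iU_i(t)-y_i(t)$, and at the optimum it does not depend on $i$. Balance then gives $r_iU_i(t)=\bar y(t)-y_i(t)$, where $\bar y$ is the average of the $y_i$ with weights proportional to $1/r_i$. Since $U(s)=0$, all $y_i(s)$ equal one number $c$. From the definition, $y_i(T-1)=0$ and
\begin{equation}\label{co}
q_ib_ix_i(t+1)=y_i(t)-a_iy_i(t+1),\qquad s\le t\le T-2 .
\end{equation}
Let $\kappa_i=q_ib_i^2/r_i$. Substituting \eqref{co} in the state equation gives, for $s<t<T-1$,
\[
(1+a_i^2+\kappa_i)y_i(t)=a_i\big(y_i(t-1)+y_i(t+1)\big)+\kappa_i\bar y(t).
\]
Put $Y(t)=\max_i|y_i(t)|$ and take an $i$ that attains this maximum. Since $|\bar y(t)|\le Y(t)$ and $2|a_i|\le1+a_i^2$, we get $2Y(t)\le Y(t-1)+Y(t+1)$. Thus $Y$ is convex, with $Y(s)=|c|$ and $Y(T-1)=0$, and so
\[
Y(s+1)\le\Big(1-\frac1{T-1-s}\Big)|c| .
\]
Finally, \eqref{co} at $t=s$ reads $q_ib_ia_iz_i=c-a_iy_i(s+1)$. If $c=0$, then $z=0$. If $c\ne0$, then $|a_iy_i(s+1)|<|c|$, so no $z_i$ is zero.
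\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Fix a Nash equilibrium.

\emph{Step 1: the agents lie together.} We have $2\bar e(s)^\top M^sd(s)=e(s)^\top M^se(s)-e(s-1)^\top AM^sAe(s-1)$. Summing \eqref{J} over $i$ therefore gives
\[
\sum_iJ_i=\Gamma-\tfrac12\E\sum_{s=0}^{T-2}e(s)^\top D^se(s).
\]
The left side is $\Gamma$ by Theorem \ref{main}. By Lemma \ref{ker} there are scalar random variables $\eta(s)$ with $e(s)=\eta(s)k^s$ almost surely for $s\le T-2$.

\emph{Step 2: the lie is predictable from past bids.} Let $\mathcal G_s$ be generated by $\xi(0),\dots,\xi(s-1)$ and the null sets. We show by induction that $\eta(s)$ is $\mathcal G_s$-measurable. If this holds before time $s$, then all bids before time $s$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the error $e_i(s)$ then depends only on $\xi_i(s)$ and the seed of agent $i$. So $e_1(s)$ and $e_2(s)$ are conditionally independent. But $e_1(s)/k_1^s=e_2(s)/k_2^s=\eta(s)$, so $\eta(s)$ is conditionally constant, as claimed.

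The disturbances can now be recovered in turn from $\xi(\tau)=\hx(\tau)-e(\tau)+Ae(\tau-1)$. Hence the bids before time $s$ also generate $\mathcal G_s$, up to null sets.

\emph{Step 3: backward induction.} Let $O^s$ be $M^s$ with its diagonal set to zero. Define
\[
\alpha_s=\sum_iD^s_{ii}(k_i^s)^2>0\quad(0\le s\le T-2),\qquad \beta_s=(k^s)^\top O^sAk^{s-1}\quad(1\le s\le T-2),
\]
and $\beta_0=\beta_{T-1}=0$. Put $\omega_{T-1}=1$ and $\omega_s=\alpha_s+\beta_{s+1}^2/\omega_{s+1}>0$. With the convention $\eta(-1)=\eta(T-1)=0$, we claim that almost surely
\begin{equation}\label{rec}
\omega_s\eta(s)=\beta_s\eta(s-1),\qquad 0\le s\le T-2 .
\end{equation}

Fix $s$, and assume \eqref{rec} at all later times up to $T-2$. Take an agent $i$, a real number $\varepsilon$, and a bounded Borel function $\psi$ of the bids before time $s$. Let $\tilde\xi$ agree with $\xi$, except that
\[
\tilde\xi_i(s)=\xi_i(s)+\varepsilon\psi,\qquad \tilde\xi_i(s+1)=\xi_i(s+1)-\varepsilon a_i\psi .
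\]
Agent $i$ can deviate by running its equilibrium strategy on $\tilde\xi_i$. The bids of all agents are then the equilibrium bids evaluated at $\tilde\xi$.

The shift depends only on the seeds and earlier disturbances, and the densities are positive. So the joint law of $\tilde\xi$ and the seeds is absolutely continuous with respect to that of $\xi$ and the seeds. Every almost sure identity proved so far thus holds at $\tilde\xi$. Replacing $\xi$ by $\tilde\xi$ leaves $\eta(\tau)$ unchanged for $\tau\le s$ by Step 2, and then for $s<\tau\le T-2$ by \eqref{rec}. The actual errors are measured against $\xi$, so they contain the additional term $\sum_{\tau'\le\tau}A^{\tau-\tau'}(\tilde\xi-\xi)(\tau')$. Consequently, among all errors up to time $T-2$, the deviation changes only $e_i(s)$, to which it adds $\varepsilon\psi$.

By \eqref{J}, the payoff is then quadratic in $\varepsilon$. Its derivative at zero is $-\frac12\E[\psi R_i]$, where
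\begin{align*}
R_i&=\big(M^sd(s)\big)_i+2M^s_{ii}\bar e_i(s)+a_i\big(M^{s+1}d(s+1)\big)_i-2a_iM^{s+1}_{ii}\bar e_i(s+1)\\
&=\big(D^se(s)\big)_i+D^s_{ii}e_i(s)-\big(O^sAe(s-1)\big)_i+\big(AO^{s+1}e(s+1)\big)_i .
\end{align*}
Here $D^se(s)=0$. The last term vanishes if $s=T-2$, and otherwise it is a constant multiple of $\eta(s)$ by \eqref{rec}. So by Step 2, $R_i$ is a function of the bids before time $s$. In equilibrium the derivative is zero, and the choice $\psi=\operatorname{sign}R_i$ gives $R_i=0$ almost surely. Multiplying by $k_i^s$, summing over $i$, and using the symmetry of $O^{s+1}$, we obtain
\[
\alpha_s\eta(s)-\beta_s\eta(s-1)+\beta_{s+1}\eta(s+1)=0 .
\]
The last term equals $(\beta_{s+1}^2/\omega_{s+1})\eta(s)$, which proves \eqref{rec} at time $s$.

Now \eqref{rec} gives $\eta(0)=0$, and then $\eta(s)=0$ for all $s\le T-2$. Hence $d(s)=0$ for those $s$.
\end{proof}

\section{Necessity of the Midpoint and of the Layers}\label{nec}
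We next ask whether another average of the two prices would do, and whether the ISO could price only the final allocation. The property at stake is the following.

\begin{defn}
A payment rule, given as a function of the bids, is \emph{protective} if under every finitely supported noise law the other agents cannot push the payoff of a truthful agent below its value when all are truthful.
\end{defn}

Midpoint settlement is protective by Theorem \ref{main}.

\begin{lemma}\label{flat}
Under a protective rule, the payoff of a truthful agent with finitely supported noise is the same against every fixed array of bids by the others.
\end{lemma}
\begin{proof}
Choose a finitely supported noise law for the others whose support contains the given array and the zero array. The payoff when all are truthful is the average of the payoffs against the arrays in this support. None of these lies below the average, so all are equal.
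\end{proof}

\begin{theorem}\label{necessary}
(a) Let $\Pi:\R^2\to\R$ be continuous with at most linear growth, and settle the layers at the prices $\Pi(\lambda^{s-1}(t),\lambda^s(t))$. If truth-telling is a Nash equilibrium for all system parameters and noise laws, then $\Pi(o,n)=(o+n)/2$.

(b) There is a system with $N=4$ and $T=3$ for which no rule with total payments $\sum_tP(t)u_i(t)$ is protective, even if $P$ is an arbitrary function of all bids.
\end{theorem}
\begin{proof}
Take $T=3$ and $b_i=q_i=r_i=1$. Nothing is traded for date $2$, so we keep only dates $0$ and $1$. There
\[
H_i=\begin{pmatrix}2+a_i^2&a_i\\a_i&2\end{pmatrix},
\]
and an agent with $a_i=1$ has $g_i^0=-(2,1)$ and $g_i^1(1)=-1$.

(a) Take two agents with $(a_1,a_2)=(1,0)$. Let the noise of agent 1 be standard Gaussian, and let agent 2 have none. Then $\lambda^s(t)=2u_1^s(t)$. Solving \eqref{layer}, the old and new prices for date $1$ are
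\[
o=\lambda^0(1)=-\tfrac6{19}\hx_1(0),\qquad n=\lambda^1(1)=o-\tfrac12\hx_1(1),
\]
and $M^1_{11}=\frac14$. Under truth-telling, $(o,n)$ has full support in $\R^2$. At time $1$, agent 1 pays its midpoint payment plus
\[
f(o,n)=\tfrac12(n-o)\big(\Pi(o,n)-\tfrac12(o+n)\big).
\]
To move $n$ to $n'$ it must lie by $2(n-n')$. By \eqref{J}, this costs $(n'-n)^2/2$ under midpoint settlement. Hence
\[
f(o,n)-f(o,n')\le\tfrac12(n'-n)^2\quad\text{for all }o,n,n',
\]
since otherwise, by continuity, a fixed lie would be profitable on a small open set of values $(o,n)$. Exchanging $n$ and $n'$ shows that $f(o,\cdot)$ has zero derivative everywhere. So $f(o,n)=f(o,o)=0$. This proves the claim for $n\ne o$, and continuity gives it for $n=o$.

(b) Take $(a_1,\dots,a_4)=(0,1,-1,1)$ and suppose that $P$ is protective. Let agents 1, 2, 3 have no noise and bid zero, and let $\hx_4(0)\ne0$. Write $\lambda^0=(x,y)$ and $n=\lambda^1(1)$.

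If $\lambda^0$ were zero, then by \eqref{foc} the first three agents would not trade at time $0$. Agent 4 would not trade either, and so $\lambda^0=\hx_4(0)g_4^0\ne0$. Thus $(x,y)\ne0$. The same argument in the next layer shows that $n-y$ is a nonzero multiple of $\hx_4(1)$. We may therefore choose that bid so that $n(n-y)\ne0$.

For $i\le3$, equation \eqref{foc} gives
\[
u_i(0)=-\frac{2x-a_iy}{4+a_i^2},\qquad u_i(1)=-\frac{n+a_iu_i(0)}2,\qquad U_i^1(1)=-\frac{n-y}2 .
\]
By Lemma \ref{flat}, these agents have payoff zero both under $P$ and under midpoint settlement. So they pay the same under both rules, namely $\frac12\ip{\lambda^0}{u_i}-n(n-y)/4$. With $(\rho_0,\rho_1)=P-\lambda^0/2$, this says
\[
u_i(0)(2\rho_0-a_i\rho_1)=n\rho_1-\tfrac12n(n-y),\qquad i=1,2,3 .
\]
The three points $u_i(0)(2,-a_i)$ are not collinear, since the determinant of their differences has absolute value $4(x^2+y^2)/25$. A linear form that is constant on them must vanish. So $\rho_0=\rho_1=0$ and $n(n-y)=0$, a contradiction.
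\end{proof}

\section{Beyond Quadratic Utilities}\label{nq}
Theorem \ref{main} uses quadratic utilities but not Gaussian noise. We now exchange these assumptions in a symmetric setting. Let $\xi_i(t)$ be the local generation of agent $i$, which it sees and bids at time $t$. All agents have the same total utility $\Phi(u_i+\xi_i)$, where $\Phi:\R^T\to\R$ is concave and $C^2$, with polynomially bounded second derivatives. This covers identical nonlinear systems with a common known initial state that are driven by $u_i+\xi_i$, whenever the resulting $\Phi$ has these properties. In this section a payoff is expected utility minus expected payments.

Suppose the $\xi_i(t)$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known. Let $z(t)$ be the average bid, and dispatch $u_i(t)=z(t)-\hx_i(t)$. Let $Z,Z_0,\dots,Z_{T-1}$ be independent $\mathcal N(0,\nu)$ variables, where $\nu=\sigma^2/N$. Suppressing the earlier averages in the notation, put
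\[
\Phi_s(y)=\E\,\Phi\big(z(0),\dots,z(s-1),y,Z_{s+1},\dots,Z_{T-1}\big).
\]
The competitive spot price at time $s$ is $\Phi_s'(z(s))$. In its place the ISO charges $\pi_s(z(s))$ per unit, where
\begin{equation}\label{ou}
\pi_s(y)=\int_0^1\E\,\Phi_s'\big(\rho y+\sqrt{1-\rho^2}\,Z\big)\,d\rho .
\end{equation}
In both formulas the expectation is over the auxiliary variables only. If $\Phi$ is quadratic, \eqref{ou} is the midpoint of the expected and realized competitive prices. In general it is the standard Ornstein-Uhlenbeck solution of Stein's equation \cite{stein,barb}.

\begin{theorem}\label{steinprice}
For these identical agents with Gaussian noise, the price \eqref{ou} gives each truthful agent the payoff $\gamma=\E\,\Phi(Z_0,\dots,Z_{T-1})$, whatever the others do. No coalition gains by lying against truthful outsiders, and every Nash equilibrium attains the optimal expected welfare $N\gamma$.
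\end{theorem}
\begin{proof}
Put $Y_\rho=\rho y+\sqrt{1-\rho^2}\,Z$. For $0<\rho<1$, Gaussian integration by parts gives
\[
\frac{d}{d\rho}\E\,\Phi_s(Y_\rho)=y\,\E\,\Phi_s'(Y_\rho)-\nu\rho\,\E\,\Phi_s''(Y_\rho).
\]
Integrating over $\rho$ yields
\[
\Phi_s(y)-\E\,\Phi_s(Z)=y\pi_s(y)-\nu\pi_s'(y).
\]
Evaluated at $y=z(s)$ and summed over $s$, the left side telescopes to $\Phi(z)-\gamma$. A truthful agent consumes $z$, so its utility minus its payments is
\[
\Phi(z)-\sum_s\pi_s(z(s))\big(z(s)-\xi_i(s)\big)=\gamma+\sum_s\Big[\xi_i(s)\pi_s(z(s))-\nu\pi_s'(z(s))\Big].
\]
Condition on the past and on the other bids at time $s$. Then $z(s)$ is $\xi_i(s)/N$ plus a constant, and Gaussian integration by parts shows that the $s$-th bracket has mean zero. This proves the guarantee.

By concavity, the welfare of a balanced dispatch is at most $N\Phi(\frac1N\sum_i\xi_i)$, which has mean $N\gamma$. Payments sum to zero, so the remaining claims follow as in Theorem \ref{main}(iii).
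\end{proof}

The price \eqref{ou} uses the noise law. Our last result shows that such dependence cannot be avoided outside the quadratic case, already in one period, and whether or not the agents are identical.

\begin{theorem}\label{onlyq}
Consider one period and $N\ge3$ agents with utilities $\Psi_i(u_i+\xi_i)$. Suppose that $\Psi_i\in C^2(\R)$, that $\sup\Psi_i''<0$, and that all $\Psi_i'(0)$ are equal. The efficient dispatch admits a protective rule of the form $p_i=\pi(\hx)u_i$ if and only if every $\Psi_i$ is quadratic.
\end{theorem}
\begin{proof}
For quadratic utilities, add the common value $\Psi_i'(0)$ to the price of Section \ref{static}.

Conversely, let $\pi$ be protective and put $S=\sum_i\hx_i$. The efficient dispatch is $u_i=z_i(S)-\hx_i$, where $\sum_iz_i(S)=S$ and $\Psi_i'(z_i(S))=\lambda(S)$ for all $i$. Each $z_i$ is $C^1$, with $z_i'>0$ and $z_i(0)=0$. Define
\[
\phi_i(S)=\frac{\Psi_i(z_i(S))-\Psi_i(0)}{z_i(S)},\qquad \phi_i(0)=\Psi_i'(0).
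\]
This function is continuous and strictly decreasing. By Lemma \ref{flat}, a truthful agent with no noise always has payoff $\Psi_i(0)$. So $\pi=\phi_i(S)$ whenever $\hx_i=0$ and $S\ne0$. Any two agents can bid zero while a third bids $S$. Hence all the $\phi_i$ equal one function $\phi$, and
\begin{equation}\label{avg}
\Psi_i(z_i(S))-\Psi_i(0)=z_i(S)\phi(S).
\end{equation}

Now let agent 1 be truthful, with $\xi_1=\pm x$ equally likely and $x>0$. Let agent 2 bid $y\ne\pm x$, and let the rest bid zero. By \eqref{avg}, the payoff of agent 1 is
\[
\Psi_1(0)+\tfrac x2\big(\phi(y+x)-\phi(y-x)\big).
\]
By Lemma \ref{flat} and continuity, $\phi(y+x)-\phi(y-x)$ does not depend on $y$. A continuous function with this property for every $x$ is affine, say with slope $\kappa<0$.

Differentiating \eqref{avg} gives $(\lambda-\phi)z_i'=\kappa z_i$. Summing over $i$ gives $\lambda-\phi=\kappa S$, and so $Sz_i'=z_i$. Thus $z_i(S)/S$ is constant on each half-line, and both constants equal $z_i'(0)>0$. So $z_i$ is linear, and \eqref{avg} shows that $\Psi_i$ is quadratic.
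\end{proof}

\section{Concluding Remarks}\label{conc}
For linear-quadratic agents with known parameters and independent zero-mean noise, the layers of the optimal control can be traded in an ordinary forward market, at a price halfway between the old and the new competitive prices. This needs no subsidy, no large population, and no limit on market power. Under the conditions of Theorem \ref{unique}, it also removes every untruthful equilibrium.

We have not treated private system parameters or correlated private disturbances. With correlation, an agent can predict the bids of the others, and the proof of the guarantee fails. We also leave open whether Theorem \ref{unique} extends to unstable agents and to vector states.

\begin{thebibliography}{99}
\bibitem{mk18} K. Ma and P. R. Kumar, ``The strategic LQG system: A dynamic stochastic VCG framework for optimal coordination,'' arXiv:1803.06734, 2018.
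\bibitem{mk21} K. Ma and P. R. Kumar, ``Incentive compatibility in stochastic dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021; arXiv:1901.01978.
\bibitem{skx} R. Singh, P. R. Kumar, and L. Xie, ``Decentralized control via dynamic stochastic prices: The independent system operator problem,'' arXiv:1605.08926, 2016.
\bibitem{zzl} J. Zhao, T. Zheng, and E. Litvinov, ``A multi-period market design for markets with intertemporal constraints,'' \emph{IEEE Trans. Power Syst.}, vol. 35, 2020.
\bibitem{lz} S. Li and W. Zhang, ``Uniform-price mechanism design for a large population of dynamic agents,'' arXiv:1507.04374, 2015.
\bibitem{vay} D. Vayanos, ``Strategic trading and welfare in a dynamic market,'' \emph{Rev. Econ. Stud.}, vol. 66, 1999.
\bibitem{dz} S. Du and H. Zhu, ``What is the optimal trading frequency in financial markets?'' \emph{Rev. Econ. Stud.}, vol. 84, 2017.
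\bibitem{cd} D. Chen and D. Duffie, ``Market fragmentation,'' \emph{Amer. Econ. Rev.}, vol. 111, 2021.
\bibitem{ad} S. Antill and D. Duffie, ``Augmenting markets with mechanisms,'' \emph{Rev. Econ. Stud.}, vol. 88, 2021.
\bibitem{ow} A. Obizhaeva and J. Wang, ``Optimal trading strategy and supply/demand dynamics,'' \emph{J. Financial Markets}, vol. 16, 2013.
\bibitem{as} S. Athey and I. Segal, ``An efficient dynamic mechanism,'' \emph{Econometrica}, vol. 81, 2013.
\bibitem{cs} E. Cs\'oka, ``A robust efficient dynamic mechanism,'' arXiv:2110.15219, 2021.
\bibitem{clrt} E. Cs\'oka, H. Liu, A. Rodivilov, and A. Teytelboym, ``A collusion-proof efficient dynamic mechanism,'' working paper, 2023.
\bibitem{cv} E. Cs\'oka and M. Viczi\'an, ``Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem,'' arXiv:2610.10456, 2026.
\bibitem{cs25} E. Cs\'oka, ``Prior-free collusion-proof dynamic mechanisms,'' arXiv:2511.15727, 2025.
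\bibitem{hol} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol. 47, 1979.
\bibitem{stein} C. Stein, ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 2, 1972.
\bibitem{barb} A. D. Barbour, ``Stein's method for diffusion approximations,'' \emph{Probab. Theory Related Fields}, vol. 84, 1990.
\end{thebibliography}
\end{document}
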